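\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rno}{\mathbb{R}^n_{\geq 0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
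\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\FDR}{FDR}

\begin{document}

\begin{abstract}
Submodularity makes some regularized model selection problems exactly solvable, but an exact minimizer may still select the wrong variables. In this paper, we show that the same property controls these errors. We consider a linear model with linearly independent columns, nonnegative coefficients, and Gaussian noise of known variance. If the least-squares loss is submodular, we prove that nonnegative best subset selection with an explicit Benjamini--Hochberg-type penalty has false discovery rate at most the target level $q$. The guarantee holds in finite samples and needs no condition on sparsity, signal strength, coherence, or conditioning. The penalty does not depend on the design, and the estimator is computable in polynomial time. Conversely, for every design whose loss is not submodular, the guarantee fails at all sufficiently small $q$. For equal signals on a sparse random support, we also show that the estimator attains the optimal signal threshold on every submodular design with unit-norm columns. Finally, we treat structured penalties at the cost of a factor $1+\log(1/q)$, and arbitrary designs of full column rank at the cost of added noise.
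\end{abstract}

\title[False discovery control via submodularity]{False discovery control for nonnegative best subset selection via submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A sparse model is often read as a list of findings, with one finding for each variable it uses. When the effects are known to be nonnegative, a natural way to produce this list is to solve:
\begin{align}
\underset{\bx\in\Rno}{\text{minimize}}~\Vert\bD\bx-\bb\Vert^2+g(\supp(\bx)).\tag{P}\label{eq:P}
\end{align}
Here $\bD\in\R^{m\times n}$ is a design matrix, $\bb\in\R^m$ holds the observations, and the set function $g$ charges for the variables in use.

Problem \eqref{eq:P} is NP-Hard in general. Bunton and Tabuada \cite{BT21} showed that it can be solved exactly in polynomial time when $g$ is monotone and submodular and the loss is submodular, meaning that distinct columns of $\bD$ have nonpositive inner products (see \cite{AG18} for an earlier case). They proposed submodularity as an alternative to restricted isometry and irrepresentability conditions. Those classical conditions, however, also relate the computed model to the true one. This leaves the question of whether submodularity says anything about the correctness of the selected variables.

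The usual measure of correctness is the \emph{false discovery rate} (FDR), the expected fraction of selected variables whose true coefficient is zero \cite{BH95}. Penalties that imitate the Benjamini--Hochberg procedure have been studied for two decades \cite{ABDJ06,BG09,BF20}. They are calibrated on orthogonal designs, and their error rates under correlation have mainly been assessed by simulation. Their convex counterpart, SLOPE, controls the FDR for orthogonal designs \cite{BBS15}, and asymptotically for certain random designs \cite{KB20}. Guarantees for best subset selection on correlated designs are available under margin conditions on the signal \cite{GZF20,ZW21}. The basic difficulty is that signal left in the residual can be absorbed by null variables, as happens along the lasso path \cite{SBC17}.

In this work, we show that submodularity removes this difficulty. Suppose that $\bD$ has independent columns and $\bb=\bD\bbeta+\beps$, with $\bbeta\geq0$ and standard Gaussian noise $\beps$. For $q\in(0,1)$, consider the penalty:
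\begin{align}
g(S)=\sum_{k=1}^{|S|}\Big(1+2\log\frac{n}{qk}\Big).\label{eq:simple}
\end{align}
We prove that \emph{the solution of \eqref{eq:P} has FDR at most $q$, for every $q$ and every $\bbeta\geq0$, if and only if the loss is submodular}. To our knowledge, this is the first finite-sample FDR guarantee for best subset selection on correlated designs that makes no assumption on the strength or sparsity of the signal.

Other procedures do control the FDR on correlated designs, notably knockoffs \cite{BC15} and conditional calibration \cite{FL22}. They do so through a separate testing step, and say nothing about the solution of \eqref{eq:P}. Fixed-design knockoffs can also lose nearly all power on simple submodular designs \cite{LF21}. On these designs, the one-sided Benjamini--Hochberg procedure applied to the ordinary least-squares coefficients is valid \cite{BY01}, but those coefficients can have arbitrarily large variances. The power bounds we prove for \eqref{eq:P} do not involve these variances.

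The theorem cannot be proved by bounding the selection probability of each null variable separately, since that probability can be close to one (Section \ref{sec:star}). We instead follow the total reduction in loss due to false discoveries along the regularization path, and show that it decays at a rate that is the same for all submodular designs.

Our proof builds on several existing ideas. Gaussian integration by parts produces boundary terms for discontinuous estimators \cite{Tib15}, and Mikkelsen and Hansen \cite{MH18} related such terms to derivatives in the tuning parameter. Stopping a count of false discoveries at a data-dependent threshold follows \cite{STS04,BR08}. The new ingredients are the quantity we follow and two geometric properties that submodularity gives it, Lemmas \ref{lem:jump} and \ref{lem:shrink}.

In the Gaussian model above, our contributions are the following:
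\begin{enumerate}[label=(\roman*)]
\item We prove that \eqref{eq:P} controls the FDR at level $q$ on every submodular design, for the penalty \eqref{eq:simple} and for somewhat smaller ones;
\item On these designs, we bound the false discoveries simultaneously along the regularization path, and obtain the level $q(1+\log(1/q))$ for structured penalties;
\item We bound the number of missed variables on these designs, and show that the resulting signal threshold is optimal for equal signals on a sparse random support;
\item We show that submodularity is necessary for (i), and that adding noise reduces any design with independent columns to a submodular one.
\end{enumerate}

\section{Submodular Least Squares}
This section collects deterministic facts, all standard or close to it \cite{Top98,Bac13}. Let $\bd_1,\dots,\bd_n$ be the columns of $\bD$, let $\bQ=\bD^T\bD$, and let $f(\bx)=\Vert\bD\bx-\bb\Vert^2$. The function $f$ is \emph{submodular} when:
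\begin{align*}
f(\bx)+f(\bx')\geq f(\bx\vee\bx')+f(\bx\wedge\bx')\quad\text{for all }\bx,\bx',
\end{align*}
where $\vee$ and $\wedge$ are the element-wise maximum and minimum. This holds exactly when $\bQ_{ij}\leq0$ for all $i\neq j$. We call $\bD$ a \emph{submodular design} if it satisfies this condition and has linearly independent columns. Throughout this section, $\bD$ is such a design.

For $S\subseteq[n]=\{1,\dots,n\}$, let $\bP_S$ be the orthogonal projection onto the span of the columns indexed by $S$. Let $K_S$ be the cone they generate, and $\Pi_S$ the projection onto $K_S$. Write $\Pi_S\bb=\bD\bx^S$, and define:
\begin{align*}
H(S)=f(\bx^S)=\dist(\bb,K_S)^2=\Vert\bb\Vert^2-\Vert\Pi_S\bb\Vert^2.
\end{align*}
We write $H(S;\bb)$ when the observation varies. Among nonnegative vectors supported in $S$, the vector $\bx^S$ is characterized by:
\begin{align}
\ip{\bb-\bD\bx^S}{\bd_j}\leq0\quad\text{for }j\in S,\quad\text{with equality if }\bx^S_j>0.\label{eq:kkt}
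\end{align}
We call $S$ \emph{full} if $\supp(\bx^S)=S$. Equivalently, $\bP_S\bb$ lies in the relative interior of $K_S$, and then $\Pi_S\bb=\bP_S\bb$.

The function $H$ is nonincreasing. It is also submodular, meaning $H(S)+H(U)\geq H(S\cup U)+H(S\cap U)$, as follows from the submodular inequality for $f$ at $\bx^S$ and $\bx^U$ \cite[Theorem 4.3]{BT21}. The minimizers of a submodular set function are closed under intersection, so there is always a smallest one.

\begin{lemma}\label{lem:compare}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $(\bQ\bu)_j\geq0$ whenever $\bu_j<0$, then $\bu\geq0$.
\item If $U\subseteq S$, then $\bx^U\leq\bx^S$.
\item If $\bx\geq0$ and $\bP_S\bD\bx=\bD\bz$, then $\bz\leq\bx$.
\item The vectors $(\bI-\bP_S)\bd_j$, $j\notin S$, have pairwise nonpositive inner products.
\item If $S$ is full and $A\cap S=\emptyset$, then:
\begin{align*}
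H(S)-H(S\cup A)=\max_{\bz\geq0,\ \supp(\bz)\subseteq A}~2\ip{\bb}{(\bI-\bP_S)\bD\bz}-\Vert(\bI-\bP_S)\bD\bz\Vert^2.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), split $\bu=\bu_+-\bu_-$ into its positive and negative parts. Then $0\leq\bu_-^T\bQ\bu\leq-\bu_-^T\bQ\bu_-$, so $\bu_-=0$.

For (b), apply (a) to $\bu=\bx^S-\bx^U$. If $\bu_j<0$, then $\bx^U_j>0$, and \eqref{eq:kkt} gives $(\bQ\bu)_j\geq0$. For (c), apply (a) to $\bu=\bx-\bz$, which is nonnegative outside $S$ and has $(\bQ\bu)_j=0$ on $S$.

For (d), let $j,k\notin S$ be distinct. By (c), $(\bI-\bP_S)\bd_k$ is a nonnegative combination of columns other than $\bd_j$, so its inner product with $\bd_j$ is nonpositive.

For (e), fix the coefficients $\bz$ on $A$. By (c), the unconstrained least-squares coefficients of $\bb-\bD\bz$ on $S$ are at least $\bx^S$. They are therefore feasible, and the best loss given $\bz$ is $\Vert(\bI-\bP_S)(\bb-\bD\bz)\Vert^2$.
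\end{proof}

For $\lambda>0$, let $S_\lambda=S_\lambda(\bb)$ be the smallest minimizer of $F_\lambda(S)=H(S)+\lambda|S|$. We call $\lambda\mapsto S_\lambda$ the \emph{regularization path}. We also define the \emph{exit level} of a set:
\begin{align}
\ell_S(\bb)=\min_{U\subsetneq S}\frac{H(U;\bb)-H(S;\bb)}{|S\setminus U|},\qquad\ell_\emptyset(\bb)=\infty.\label{eq:exit}
\end{align}

\begin{lemma}\label{lem:path}
Let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item Every minimizer of $F_\lambda$ is full, and $S_\nu\subseteq S_\lambda$ for $\nu\geq\lambda$.
\item If $\ell_S(\bb)>\lambda$, then $S\subseteq S_\lambda$.
\item If $F_\lambda(S\cup S_\lambda)\geq F_\lambda(S)$, then $S_\lambda\subseteq S$.
\item If $S=S_\lambda$ and $\nu\geq\lambda$, then $S_\nu=S$ exactly when $\nu<\ell_S(\bb)$. In particular, the path is right-continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
If $S$ is not full, replacing it by $\supp(\bx^S)$ lowers $F_\lambda$. Next, add the inequalities $F_\lambda(S_\lambda)\leq F_\lambda(S_\lambda\cup S_\nu)$ and $F_\nu(S_\nu)\leq F_\nu(S_\lambda\cap S_\nu)$. Submodularity gives $(\nu-\lambda)|S_\nu\setminus S_\lambda|\leq0$, proving (a).

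For (b) and (c), we use:
\begin{align*}
F_\lambda(S)+F_\lambda(S_\lambda)\geq F_\lambda(S\cup S_\lambda)+F_\lambda(S\cap S_\lambda).
\end{align*}
It always implies $F_\lambda(S\cap S_\lambda)\leq F_\lambda(S)$, which under (b) forces $S\cap S_\lambda=S$. Under (c), it shows that $S\cap S_\lambda$ is a minimizer, and hence equals $S_\lambda$.

Finally, a smallest minimizer of $F_\nu$ has exit level above $\nu$. Together with (a) and (b), this proves (d).
\end{proof}

\section{Problem Formulation}
We now make the observation random. Let $T=\supp(\bbeta)$ be the true model. The false discovery rate of a data-dependent set $\hat S$ is:
\begin{align*}
\FDR(\hat S)=\E\,\frac{|\hat S\setminus T|}{\max\{|\hat S|,1\}}.
\end{align*}
To calibrate the penalty, we use the strictly decreasing function:
\begin{align*}
p(\lambda)=\frac{e^{(1-\lambda)/2}}{\sqrt\lambda},\qquad p(1)=1.
\end{align*}

\begin{assumptions}
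Fix a level $q\in(0,1)$. We assume that:
\begin{enumerate}
\item The matrix $\bD$ is a submodular design,
\item The observation is $\bb=\bD\bbeta+\beps$, with $\bbeta\in\Rno$ and $\beps\sim\mathcal N(0,\bI)$,
\item The prices $\lambda_1\geq\dots\geq\lambda_n>1$ satisfy $p(\lambda_k)\leq qk/n$ for all $k$.
\end{enumerate}
\end{assumptions}

Let $G(k)=\lambda_1+\dots+\lambda_k$. Because $G$ is increasing and concave, the penalty $g(S)=G(|S|)$ is monotone and submodular. Our estimator is:
\begin{align}
\hat S=\text{the smallest minimizer of }H(S)+G(|S|).\label{eq:estimator}
\end{align}
The vector $\bx^{\hat S}$ solves \eqref{eq:P}, and its support is exactly $\hat S$.

Assumption 3 only bounds the prices from below. For the results on power and on necessity, we will also require:
\begin{align}
\lambda_k\leq1+2\log\frac{n}{qk}\quad\text{for all }k.\label{eq:upper}
\end{align}
The penalty \eqref{eq:simple} satisfies both conditions, as do the smallest prices allowed by Assumption 3.

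\begin{remark}\label{rem:constant}
Let $Z$ denote a standard Gaussian variable. As $\lambda\to\infty$, we have $p(\lambda)\sim\sqrt{2\pi e}\,\Prob(Z>\sqrt\lambda)$. Hence, as $qk/n\to0$, the smallest allowed $\lambda_k$ exceeds the squared one-sided Benjamini--Hochberg critical value by an amount tending to $\log(2\pi e)\approx2.84$. This additive constant is the whole cost of covering all submodular designs.
\end{remark}

\section{Controlling False Discoveries}
In this section, we state the main result and reduce it to an inequality along the regularization path. We then prove this inequality and discuss computation.

\subsection{The Main Result}
\begin{theorem}\label{thm:main}
Under Assumptions 1--3, the estimator \eqref{eq:estimator} satisfies $\FDR(\hat S)\leq q$.
\end{theorem}

We will see that $\hat S$ is a point on the path, chosen by a rule of the following kind. A \emph{monotone threshold} is a bounded measurable function $\tau:\R^m\to[1,\infty)$ such that:
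\begin{align*}
S_\nu(\bb')\subseteq S_\nu(\bb)\text{ for all }\nu\geq1\quad\Longrightarrow\quad\tau(\bb')\geq\tau(\bb).
\end{align*}

\begin{theorem}\label{thm:stopped}
Under Assumptions 1 and 2, every monotone threshold $\tau$ satisfies:
\begin{align*}
\E\,\frac{|S_\tau\setminus T|}{p(\tau)}\leq n.
\end{align*}
In particular, $\E|S_\lambda\setminus T|\leq np(\lambda)$ for every fixed $\lambda\geq1$.
\end{theorem}

\subsection{The False Gain}
The proof rests on three deterministic lemmas, which use only Assumption 1. Define the \emph{false gain} of a set as the reduction in loss due to its null variables:
\begin{align*}
\Gamma(S)=H(S\cap T)-H(S)\geq0.
\end{align*}
For a full set $S$, we also define:
\begin{align*}
B_S=\supp(\bx^{S\cap T}),\qquad\by_S=\Pi_{S\cap T}\bb=\bP_{B_S}\bb,\qquad\bv_S=\bP_S\bb-\by_S.
\end{align*}
Since $\bP_S-\bP_{B_S}$ is an orthogonal projection, $\Gamma(S)=\Vert\bv_S\Vert^2=\ip{\bv_S}{\bb}$.

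\begin{lemma}\label{lem:gain}
The false gain has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $U\subseteq S$, then $\Gamma(U)\leq\Gamma(S)$.
\item If $S$ is full, then $\ip{\bv_S}{\bd_j}\leq0$ for all $j\in T$.
\item If $S=S_\lambda$, then $\Gamma(S)\geq\lambda|S\setminus B_S|\geq\lambda|S\setminus T|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Because $H$ is submodular and nonincreasing, $H(U)+H(S\cap T)\geq H(S)+H(U\cap T)$, which is (a).

For $j\in S\cap T$, we have $\ip{\bv_S}{\bd_j}=\ip{\bb-\by_S}{\bd_j}\leq0$ by \eqref{eq:kkt}. Moreover, Lemma \ref{lem:compare}(b) shows that $\bv_S\in K_S$, so $\ip{\bv_S}{\bd_j}\leq0$ for every $j\notin S$. This proves (b).

Part (c) follows from $F_\lambda(B_S)\geq F_\lambda(S)$, since $H(B_S)=H(S\cap T)$ and $B_S\subseteq T$.
\end{proof}

The next lemma bounds from below the false gain lost when variables leave the model. It applies whether these variables are null, true, or a mixture of both.

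\begin{lemma}\label{lem:jump}
If $U\subseteq S$ are both full, then:
\begin{align*}
\ip{\bv_S}{\bP_S\bb-\bP_U\bb}\leq\Gamma(S)-\Gamma(U).
\end{align*}
\end{lemma}
\begin{proof}
Lemma \ref{lem:compare}(b) gives $B_U\subseteq B_S\cap U$. We expand both sides, using $\ip{\bP_A\bb}{\bP_C\bb}=\Vert\bP_A\bb\Vert^2$ for $A\subseteq C$, and find:
\begin{align*}
\Gamma(S)-\Gamma(U)-\ip{\bv_S}{\bP_S\bb-\bP_U\bb}=\Vert\by_U\Vert^2-\ip{\by_S}{\bP_U\bb}=-\ip{\by_S-\by_U}{\bv_U}.
\end{align*}
By Lemma \ref{lem:compare}(b) again, $\by_S-\by_U\in K_T$. The right-hand side is therefore nonnegative by Lemma \ref{lem:gain}(b), applied to $U$.
\end{proof}

The third lemma says that removing a small multiple of $\bv_S$ from the observation can only shrink the path, at all levels at once.

\begin{lemma}\label{lem:shrink}
Let $\lambda\geq1$ and $S=S_\lambda(\bb)$. Let $\bb'=\bb-\delta\bv_S$, where $0<\delta<1$ and $\delta\Vert\bb\Vert\leq1$. Then $\Pi_{S\cap T}\bb'=\Pi_{S\cap T}\bb$, and:
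\begin{align*}
S_\nu(\bb')\subseteq S_\nu(\bb)\quad\text{for all }\nu\geq1.
\end{align*}
\end{lemma}
\begin{proof}
We write $\bv,\by,B$ for $\bv_S,\by_S,B_S$, all computed at $\bb$. For $j\in S$, we have $\ip{\bb'-\by}{\bd_j}=(1-\delta)\ip{\bb-\by}{\bd_j}$. The first claim then follows from \eqref{eq:kkt}.

Fix $\nu\geq1$ and let $U=S_\nu(\bb)$. The relative boundary of $K_U$ is the union of the cones $K_{U\setminus\{j\}}$, $j\in U$, and:
\begin{align*}
\dist(\bP_U\bb,K_{U\setminus\{j\}})^2=H(U\setminus\{j\};\bb)-H(U;\bb)>\nu\geq1.
\end{align*}
Since $\Vert\bb'-\bb\Vert\leq1$, the set $U$ remains full at $\bb'$. Let $\bN=\bI-\bP_U$. For $\bz\geq0$ supported outside $U$ and $\mathbf c\in\R^m$, define:
\begin{align*}
\psi_{\mathbf c}(\bz)=2\ip{\mathbf c}{\bN\bD\bz}-\Vert\bN\bD\bz\Vert^2.
\end{align*}
By Lemma \ref{lem:compare}(e) and the optimality of $U$, we have $\psi_\bb(\bz)\leq\nu|\supp(\bz)|$. By Lemmas \ref{lem:compare}(e) and \ref{lem:path}(c) at $\bb'$, it suffices to show that:
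\begin{align}
\psi_{\bb'}(\bz)\leq\nu|\supp(\bz)|\quad\text{whenever }\supp(\bz)\subseteq S_\nu(\bb')\setminus U.\label{eq:goal}
\end{align}
If $\nu\leq\lambda$, then $S\subseteq U$ and $\bN\bv=0$. Thus $\psi_{\bb'}=\psi_\bb$, and \eqref{eq:goal} holds.

Now let $\nu>\lambda$, so that $U\subseteq S$. The previous case gives $S_\nu(\bb')\subseteq S_\lambda(\bb')\subseteq S$, so we may assume $\supp(\bz)\subseteq S\setminus U$. Because $\bP_S\bb'=(1-\delta)\bP_S\bb+\delta\by$, we have:
\begin{align*}
\psi_{\bb'}(\bz)=(1-\delta)\psi_\bb(\bz)+\delta\psi_\by(\bz),
\end{align*}
and it remains to bound $\psi_\by(\bz)$.

Let $\bz^\circ$ equal $\bx^{S\cap T}$ outside $U$ and zero on $U$. Then:
\begin{align*}
\psi_\by(\bz)=\Vert\bN\by\Vert^2-\Vert\bN\bD(\bz^\circ-\bz)\Vert^2.
\end{align*}
By Lemma \ref{lem:compare}(d), replacing $\bz^\circ-\bz$ with its positive part cannot increase the last norm. Hence $\psi_\by(\bz)\leq\psi_\by(\tilde\bz)$, where $\tilde\bz=\bz\wedge\bz^\circ$ is supported in $B\setminus U$.

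To compare $\psi_\by(\tilde\bz)$ with $\psi_\bb(\tilde\bz)$, write $\bP_U\bv=\bP_U\bb-\bP_U\by=\bD\bu$, with $\bu$ supported in $U$. For $j\in U\setminus B$, Lemma \ref{lem:compare}(c) gives $\bu_j\geq\bx^U_j-\bx^{S\cap T}_j=\bx^U_j\geq0$. For $j\in U\cap B$, we have $(\bQ\bu)_j=\ip{\bv}{\bd_j}=0$. Thus $\bu\geq0$ by Lemma \ref{lem:compare}(a). For every $j\in B\setminus U$, it follows that:
\begin{align*}
\ip{\bv}{\bN\bd_j}=\ip{\bv}{\bd_j}-(\bQ\bu)_j=-(\bQ\bu)_j\geq0.
\end{align*}
Therefore $\psi_\bb(\tilde\bz)-\psi_\by(\tilde\bz)=2\ip{\bv}{\bN\bD\tilde\bz}\geq0$. We conclude that $\psi_\by(\bz)\leq\psi_\bb(\tilde\bz)\leq\nu|\supp(\bz)|$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Decay Along the Path}
We now estimate, in two ways, how often the perturbation of Lemma \ref{lem:shrink} changes the selected set. The Gaussian density gives a lower bound in terms of the false gain, and Lemma \ref{lem:jump} gives an upper bound in terms of its jumps.

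\begin{proof}[Proof of Theorem \ref{thm:stopped}]
Let $M$ be an upper bound on $\tau$. Write $\Gamma_\lambda=\Gamma(S_\lambda)$ and $\bv_\lambda=\bv_{S_\lambda}$, and define:
\begin{align*}
w(\lambda)=\frac{1}{\lambda p(\lambda)},\qquad\text{so that}\quad w(1)=1,\quad w'(\lambda)=\frac12\Big(1-\frac1\lambda\Big)w(\lambda).
\end{align*}
All limits below are taken along a fixed sequence $\delta\downarrow0$.

\emph{Step 1: the lower bound.} Fix $\lambda\geq1$, a set $S$, and a set $B\subseteq S\cap T$. Consider the region:
\begin{align*}
\mathcal E=\{\bb\in\R^m~:~S_\lambda(\bb)=S,\ B_S(\bb)=B,\ \tau(\bb)>\lambda\}.
\end{align*}
Let $\bP=\bP_S-\bP_B$, a projection of rank $r=|S\setminus B|$, and let $\bL=\bI-\delta\bP$. On $\mathcal E$, we have $\bP\bb=\bv_\lambda$. If $\varphi$ is the density of $\bb$, a linear change of variables gives:
\begin{align*}
\Prob(\bL\bb\in\mathcal E)=(1-\delta)^{-r}\int_{\mathcal E}\varphi\Big(\mathbf c+\frac{\delta}{1-\delta}\bP\mathbf c\Big)\,d\mathbf c.
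\end{align*}
Gaussian decay lets us differentiate under the integral, so:
\begin{align}
\lim_{\delta\downarrow0}\frac{\Prob(\bb\in\mathcal E)-\Prob(\bL\bb\in\mathcal E)}{\delta}=\E\big[(\ip{\bv_\lambda}{\beps}-r)\mathbf 1_{\mathcal E}\big]\geq\Big(1-\frac1\lambda\Big)\E[\Gamma_\lambda\mathbf 1_{\mathcal E}].\label{eq:stein}
\end{align}
For the inequality, Lemma \ref{lem:gain}(b) and $\bbeta\geq0$ give $\ip{\bv_\lambda}{\beps}=\Gamma_\lambda-\ip{\bv_\lambda}{\bD\bbeta}\geq\Gamma_\lambda$, while Lemma \ref{lem:gain}(c) gives $r\leq\Gamma_\lambda/\lambda$.

Suppose that $\bb\in\mathcal E$, $\delta\Vert\bb\Vert\leq1$, and $\ell_S(\bL\bb)>\lambda$. Lemmas \ref{lem:shrink} and \ref{lem:path}(b) show that $S_\lambda(\bL\bb)=S$ and $B_S(\bL\bb)=B$. Lemma \ref{lem:shrink} and the monotonicity of $\tau$ show that $\tau(\bL\bb)>\lambda$. Hence $\bL\bb\in\mathcal E$, and so:
\begin{align*}
\Prob(\bb\in\mathcal E)-\Prob(\bL\bb\in\mathcal E)\leq\Prob\big(\bb\in\mathcal E,\ \ell_S(\bL\bb)\leq\lambda\big)+\Prob(\Vert\bb\Vert>1/\delta).
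\end{align*}
The last term is $o(\delta)$. Summing over the finitely many pairs $(S,B)$ and using \eqref{eq:stein}, we obtain:
\begin{align*}
\Big(1-\frac1\lambda\Big)\E[\Gamma_\lambda\mathbf 1\{\tau>\lambda\}]\leq\liminf_{\delta\downarrow0}\frac1\delta\Prob\big(\tau>\lambda,\ \ell_{S_\lambda}(\bb-\delta\bv_\lambda)\leq\lambda\big),
\end{align*}
where $S_\lambda$, $\bv_\lambda$, and $\tau$ are evaluated at $\bb$. Multiply by $w(\lambda)/2$ and integrate over $[1,M]$. By Fatou's lemma and Tonelli's theorem:
\begin{align}
\E\int_1^\tau w'(\lambda)\Gamma_\lambda\,d\lambda\leq\liminf_{\delta\downarrow0}\E J_\delta,\qquad J_\delta=\frac1{2\delta}\int_1^\tau w(\lambda)\mathbf 1\{\ell_{S_\lambda}(\bb-\delta\bv_\lambda)\leq\lambda\}\,d\lambda.\label{eq:lower}
\end{align}

\emph{Step 2: the upper bound.} Fix $\bb$. The empty set contributes nothing to $J_\delta$, and the path visits at most $n$ nonempty sets on $[1,\infty)$. Let $S$ be one of them, and put $\nu=\ell_S(\bb)>1$. By Lemma \ref{lem:path}(d), the path jumps from $S$ to $S_\nu$ at level $\nu$. Thus $S$ contributes to $J_\delta$ only through levels $\lambda\in[1,\tau)$ with:
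\begin{align}
\ell_S(\bb-\delta\bv_S)\leq\lambda<\nu.\label{eq:window}
\end{align}
The squared distance to a closed convex set is continuously differentiable, and the gradient of $H(U;\mathbf c)-H(S;\mathbf c)$ in $\mathbf c$ is $2(\Pi_S\mathbf c-\Pi_U\mathbf c)$. Between $\bb$ and $\bb-\delta\bv_S$, this gradient has norm at most $4\Vert\bb\Vert$. The interval \eqref{eq:window} therefore has length at most $4\delta\Vert\bb\Vert^2$. This gives the integrable bound $J_\delta\leq2nw(M)\Vert\bb\Vert^2$. It also shows that if $\nu>\tau$, then $S$ contributes nothing for small $\delta$.

Suppose that $\nu\leq\tau$, and let $\mathcal U$ be the family of sets attaining the minimum in \eqref{eq:exit}. By continuity, $S$ minimizes $F_\nu$, and hence so does every $U\in\mathcal U$. Each such $U$ is therefore full and contains $S_\nu$. Differentiating the finite minimum \eqref{eq:exit}, and then applying Lemmas \ref{lem:jump} and \ref{lem:gain}(a), we find:
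\begin{align*}
\lim_{\delta\downarrow0}\frac{\nu-\ell_S(\bb-\delta\bv_S)}{2\delta}=\max_{U\in\mathcal U}\frac{\ip{\bv_S}{\bP_S\bb-\bP_U\bb}}{|S\setminus U|}\leq\max_{U\in\mathcal U}\frac{\Gamma(S)-\Gamma(U)}{|S\setminus U|}\leq\Gamma_{\nu-}-\Gamma_\nu,
\end{align*}
where $\Gamma_{\nu-}=\Gamma(S)$ is the left limit. The limiting contribution of $S$ is thus at most $w(\nu)(\Gamma_{\nu-}-\Gamma_\nu)$. By \eqref{eq:lower} and the reverse Fatou lemma:
\begin{align}
\E\int_1^\tau w'(\lambda)\Gamma_\lambda\,d\lambda\leq\E\sum_{1<\nu\leq\tau}w(\nu)(\Gamma_{\nu-}-\Gamma_\nu).\label{eq:balance}
\end{align}

\emph{Step 3: combining the bounds.} Since $\Gamma_\lambda$ is a right-continuous step function:
\begin{align*}
w(\tau)\Gamma_\tau=\Gamma_1+\int_1^\tau w'(\lambda)\Gamma_\lambda\,d\lambda-\sum_{1<\nu\leq\tau}w(\nu)(\Gamma_{\nu-}-\Gamma_\nu).
\end{align*}
All terms are integrable, so \eqref{eq:balance} gives $\E[w(\tau)\Gamma_\tau]\leq\E\Gamma_1$. By Lemma \ref{lem:gain}(a), and because $\bD\bbeta\in K_T$:
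\begin{align*}
\Gamma_1\leq H(T)-H([n])\leq\Vert\beps\Vert^2-\Vert(\bI-\bP_{[n]})\beps\Vert^2=\Vert\bP_{[n]}\beps\Vert^2,
\end{align*}
which has mean $n$. Finally, Lemma \ref{lem:gain}(c) gives $|S_\tau\setminus T|/p(\tau)\leq w(\tau)\Gamma_\tau$.
\end{proof}

It remains to place our estimator on the path.

\begin{lemma}\label{lem:onpath}
Under Assumptions 1 and 3, let $\tau=\lambda_{\max\{|\hat S|,1\}}$. Then $\hat S=S_\tau$, and $\tau$ is a monotone threshold.
\end{lemma}
\begin{proof}
Let $\gamma=G(|\hat S|)-\tau|\hat S|$. By concavity, $G(k)\leq\gamma+\tau k$ for all $k$, with equality at $k=|\hat S|$. Hence $\hat S$ minimizes $F_\tau$, and each of its proper subsets does strictly worse. This proves $\hat S=S_\tau$.

Suppose that $S_\nu(\bb')\subseteq S_\nu(\bb)$ for all $\nu\geq1$, and mark the quantities computed at $\bb'$ with primes. Assume for contradiction that $\tau'<\tau$. Let $\mu_\bb(\nu)$ be the minimum of $F_\nu$ at $\bb$. It is concave and piecewise linear with right derivative $|S_\nu(\bb)|$, so:
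\begin{align*}
\mu_{\bb'}(\tau)-\mu_{\bb'}(\tau')\leq\mu_\bb(\tau)-\mu_\bb(\tau')\leq\gamma'-\gamma.
\end{align*}
The second inequality holds because $\mu_\bb(\tau)+\gamma$ is the optimal value of \eqref{eq:estimator} at $\bb$, while $G(k)\leq\gamma'+\tau'k$.

At $\bb'$, the set $S_\tau(\bb')$ thus has penalized cost at most $\mu_{\bb'}(\tau)+\gamma\leq\mu_{\bb'}(\tau')+\gamma'$, which is the optimal value. It follows that $\hat S'\subseteq S_\tau(\bb')\subseteq S_\tau(\bb)=\hat S$. But then $\tau'\geq\tau$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\tau$ from Lemma \ref{lem:onpath}. Assumption 3 gives $p(\tau)\leq q\max\{|\hat S|,1\}/n$, so by Theorem \ref{thm:stopped}:
\begin{align*}
\FDR(\hat S)\leq\frac qn\,\E\,\frac{|S_\tau\setminus T|}{p(\tau)}\leq q.
\end{align*}
\end{proof}

\begin{remark}
Suppose the noise has unknown variance $\sigma^2$ and $m>n$. Let $\bar\sigma$ be computed from the residual $(\bI-\bP_{[n]})\bb$, with $\Prob(\bar\sigma<\sigma)\leq\alpha$. This residual is independent of $\bP_{[n]}\bb$, which determines $\hat S$ once the prices are fixed. Conditioning on $\bar\sigma$ shows that the prices $\bar\sigma^2\lambda_k$ give FDR at most $q+\alpha$.
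\end{remark}

\subsection{Computing the Estimator in Polynomial Time}
Theorem \ref{thm:main} concerns a global minimizer, which the method of \cite[Section 4]{BT21} supplies. For rational $\bD$, $\bb$, and prices, each value of $H$ is a convex quadratic program that can be solved exactly in polynomial time. The smallest minimizer of the submodular function $H(S)+G(|S|)$ can be found with polynomially many such evaluations.

\section{Structured Penalties}
The framework of \cite{BT21} allows penalties that favor groups, intervals, or other patterns. Their minimizers need not lie on the regularization path, so we control them through a bound that holds along the whole path.

\begin{theorem}\label{thm:structured}
Under Assumptions 1 and 2, for every $\alpha\in(0,1)$:
\begin{align}
\Prob\big(|S_\lambda\setminus T|<np(\lambda)/\alpha\text{ for all }\lambda\geq1\big)\geq1-\alpha.\label{eq:envelope}
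\end{align}
Suppose also that Assumption 3 holds, and that $g(S)-g(S\setminus\{j\})\geq\lambda_{|S|}$ for all $S$ and $j\in S$. Then the support $S^*$ of any measurably chosen solution of \eqref{eq:P} satisfies:
\begin{align*}
\FDR(S^*)\leq q\big(1+\log(1/q)\big).
\end{align*}
\end{theorem}
\begin{proof}
Let $\tau$ be the first $\lambda\in[1,M]$ with $|S_\lambda\setminus T|\geq np(\lambda)/\alpha$, or $M$ if there is none. It is well defined by right-continuity, and it is a monotone threshold. By Theorem \ref{thm:stopped} and Markov's inequality, such a $\lambda$ exists with probability at most $\alpha$. Letting $M\to\infty$ proves \eqref{eq:envelope}. In particular, the variable:
\begin{align*}
W=\sup_{\lambda\geq1}\frac{|S_\lambda\setminus T|}{np(\lambda)}
\end{align*}
satisfies $\Prob(W>s)\leq1/s$ for all $s>0$.

Since $g$ is monotone, $S^*$ minimizes $H+g$. Suppose $k=|S^*|\geq1$. For every $U\subseteq S^*$:
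\begin{align*}
H(U)-H(S^*)\geq g(S^*)-g(U)\geq\lambda_k|S^*\setminus U|.
\end{align*}
Lemma \ref{lem:path}(b) then gives $S^*\subseteq S_\lambda$ for all $\lambda<\lambda_k$, so $|S^*\setminus T|\leq np(\lambda_k)W\leq qkW$. We finish with the integration used in the FDR-linking theorem \cite{Su18}:
\begin{align*}
\FDR(S^*)\leq\E\min\{1,qW\}\leq\int_0^1\min\{1,q/s\}\,ds=q\big(1+\log(1/q)\big).
\end{align*}
\end{proof}

For example, we may add any monotone submodular function to the penalty \eqref{eq:simple}. Problem \eqref{eq:P} then remains efficiently solvable, and Theorem \ref{thm:structured} applies.

\section{Power}
Error control is only useful if true variables are also selected. In this section, we use Assumptions 1--3 together with \eqref{eq:upper}, and write:
\begin{align*}
t_k=\sqrt{3+2\log\frac{n}{qk}}.
\end{align*}

\subsection{Fixed Supports}
Our first result says that the estimator finds most of the variables that noiseless data would select at a somewhat higher price.

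\begin{theorem}\label{thm:power}
Suppose Assumptions 1--3 and \eqref{eq:upper} hold. Let $\theta>0$, and let $C=S_{\theta^2}(\bD\bbeta)$ have $k\geq1$ elements. Then $C\subseteq T$, and if $\theta>t_k$:
\begin{align*}
\E\,\frac{|C\setminus\hat S|}{k}\leq\frac1{(\theta-t_k)^2}.
\end{align*}
Moreover, $C=T$ whenever $\sigma_{\min}(\bD_T)\min_{j\in T}\bbeta_j>\theta$, where $\sigma_{\min}(\bD_T)$ is the smallest singular value of the submatrix of true columns.
\end{theorem}
\begin{proof}
We first let $C$ be any fixed set with $k\geq1$ elements, and put $A=C\setminus\hat S$. By submodularity and the optimality of $\hat S$, the penalized cost of $C\cap\hat S$ is at most that of $C$. Hence:
\begin{align*}
H(C\setminus A)-H(C)\leq G(k)-G(k-|A|)\leq\frac{|A|}{k}G(k)\leq t_k^2|A|,
\end{align*}
where we used the concavity of $G$, then \eqref{eq:upper} and $k!\geq(k/e)^k$. Because $K_C$ is convex and contains $K_{C\setminus A}$, the left-hand side is at least $\dist(\Pi_C\bb,K_{C\setminus A})^2$. Since $\Pi_C=\Pi_C\bP_C$ and $\Pi_C$ is nonexpansive, we obtain:
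\begin{align}
\dist(\Pi_C\bD\bbeta,K_{C\setminus A})\leq t_k\sqrt{|A|}+\Vert\bP_C\beps\Vert.\label{eq:missed}
\end{align}
Now take $C=S_{\theta^2}(\bD\bbeta)$, which is full at $\bD\bbeta$. The square of the left-hand side of \eqref{eq:missed} equals $H(C\setminus A;\bD\bbeta)-H(C;\bD\bbeta)$, and this is at least $\theta^2|A|$. Thus $(\theta-t_k)^2|A|\leq\Vert\bP_C\beps\Vert^2$, and the right-hand side has mean $k$.

Finally, $H(T;\bD\bbeta)=0$, so $C\subseteq T$ by Lemma \ref{lem:path}(c). The singular value condition gives $\ell_T(\bD\bbeta)>\theta^2$, and then $T\subseteq C$ by Lemma \ref{lem:path}(b).
\end{proof}

\subsection{Random Supports}
For equal signals on a random support, no singular value condition is needed. The resulting threshold is the one known for independent observations \cite{ACR24}.

\begin{theorem}\label{thm:boundary}
Fix $q\in(0,1)$, and take any sequence of submodular designs with unit-norm columns and prices satisfying Assumption 3 and \eqref{eq:upper}. In the model of Assumption 2, let the coefficients $\bbeta_j$ be independent of each other and of the noise, equal to $a>0$ with probability $\kappa$ and to zero otherwise. Suppose $\kappa\to0$ and $n\kappa\to\infty$.
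\begin{enumerate}[label=(\alph*)]
\item If $a-\sqrt{2\log(1/\kappa)}\to+\infty$, then $\E|\hat S\cap T|/\E|T|\to1$.
\item If $a-\sqrt{2\log(1/\kappa)}\to-\infty$, then every procedure $\tilde S$ with $\FDR(\tilde S)\leq q$ has $\limsup\E|\tilde S\cap T|/\E|T|\leq q$.
\end{enumerate}
\end{theorem}
The value $q$ in (b) is trivial, since it is achieved by ignoring the data and selecting everything with probability $q$. Part (b) is a standard oracle argument, which we give in Appendix \ref{apdx:lower}.

\begin{proof}[Proof of (a)]
Condition on $T$, and let $A=T\setminus\hat S$. Write $\bD\bbeta-\Pi_{T\setminus A}\bD\bbeta=\bD\bu$. By Lemma \ref{lem:compare}(b), $0\leq\bu\leq\bbeta$, and $\bu_j=a$ on $A$. Therefore:
\begin{align*}
\Vert\bD\bu\Vert^2\geq a^2(|A|-Y),\qquad Y=\sum_{i,j\in T,\ i\neq j}|\bQ_{ij}|.
\end{align*}
Because $\mathbf 1^T\bQ\mathbf 1\geq0$, the off-diagonal entries of $\bQ$ have absolute values summing to at most $n$. Hence $\E Y\leq n\kappa^2$.

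Let $t=\sqrt{3+2\log(2/(q\kappa))}=\sqrt{2\log(1/\kappa)}+o(1)$. When $|T|\geq n\kappa/2$, inequality \eqref{eq:missed} with $C=T$ gives $(a-t)\sqrt{|A|}\leq\Vert\bP_T\beps\Vert+a\sqrt Y$. Once $a>t$, it follows that:
\begin{align*}
\frac{\E|A|}{n\kappa}\leq\frac{2+2a^2\kappa}{(a-t)^2}+\Prob(|T|<n\kappa/2).
\end{align*}
Both terms tend to zero, since $a-t\to\infty$, $t^2\kappa\to0$, and $n\kappa\to\infty$.
\end{proof}

\section{Relaxing Submodularity}
We now ask what happens when Assumption 1 fails. The estimator itself loses its guarantee, but a randomized version keeps it.

\subsection{Submodularity Is Necessary}
Rescaling the columns does not change the selected set, so we normalize them. Without submodularity there may be no smallest minimizer, and we let $\hat S$ be any minimizer in \eqref{eq:estimator}.

\begin{theorem}\label{thm:necessary}
Suppose Assumptions 2 and 3 and \eqref{eq:upper} hold.
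\begin{enumerate}[label=(\alph*)]
\item Fix a design with independent unit-norm columns, two of which have inner product $\rho>0$. Then, as $q\to0$:
\begin{align*}
\sup_{\bbeta\geq0}\FDR(\hat S)\geq q^{\frac{1-\rho}{1+\rho}+o(1)}.
\end{align*}
In particular, the ratio of the worst-case FDR to $q$ tends to infinity.
\item Fix $q,\rho\in(0,1)$. For all large $n$, there is a design with independent unit-norm columns whose pairwise inner products lie in $[0,\rho]$, and a vector $\bbeta\geq0$, such that $\FDR(\hat S)\geq1/6$.
\end{enumerate}
\end{theorem}
\begin{proof}
Say $\bQ_{12}=\rho$. Let $t=\sqrt{\lambda_1}$, $c=\sqrt{(1-\rho)/(1+\rho)}$, and $\bbeta=t\be_1$. For independent standard Gaussians $Z_1$ and $Z_2$:
\begin{align*}
\ip{\bd_1}{\bb}=t+Z_1,\qquad\ip{\bd_2}{\bb}=\rho(t+Z_1)+\sqrt{1-\rho^2}\,Z_2.
\end{align*}
If $0\leq Z_1\leq1$ and $Z_2>c(t+1)$, then $\ip{\bd_2}{\bb}>\ip{\bd_1}{\bb}\geq t$. The model $\{2\}$ then has strictly smaller cost than both $\emptyset$ and $\{1\}$. Hence $\hat S$ contains a null variable, and at least half of its elements are null. As $\Prob(0\leq Z_1\leq1)>1/3$, we obtain:
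\begin{align*}
\FDR(\hat S)\geq\tfrac16\,\Prob\big(Z_2>c(t+1)\big).
\end{align*}
Part (a) follows from $t^2\leq1+2\log(n/q)$.

For (b), take $\bd_1=\be_1$ and $\bd_j=\rho\be_1+\sqrt{1-\rho^2}\,\be_j$ for $j\geq2$. The same argument applies with $Z_2$ replaced by the maximum of $n-1$ independent standard Gaussians. Because $c<1$, this maximum exceeds $c(t+1)$ with probability tending to one.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:necessary}(a) give the equivalence announced in the introduction. Part (b) shows that no fixed positive bound on the coherence can replace submodularity.

\subsection{Embedding Non-submodular Designs}
Li and Fithian \cite{LF21} interpret knockoffs as adding noise to the least-squares estimate until its precision matrix is diagonal. For our estimator, it is enough to add noise until the precision matrix has no positive off-diagonal entry.

\begin{corollary}\label{cor:embed}
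Let $\bD$ be any design with independent columns, and suppose Assumptions 2 and 3 hold. Choose a symmetric matrix $\tilde\bQ$ with $0\prec\tilde\bQ\preceq\bQ$ and nonpositive off-diagonal entries. Draw $\boldsymbol\omega\sim\mathcal N(0,\tilde\bQ^{-1}-\bQ^{-1})$ independently of $\bb$, and set:
\begin{align*}
\tilde\bD=\tilde\bQ^{1/2},\qquad\tilde\bb=\tilde\bD(\bQ^{-1}\bD^T\bb+\boldsymbol\omega).
\end{align*}
Then the estimator \eqref{eq:estimator} computed from $(\tilde\bD,\tilde\bb)$ has FDR at most $q$.
\end{corollary}
\begin{proof}
The design $\tilde\bD$ is submodular and $\tilde\bb\sim\mathcal N(\tilde\bD\bbeta,\bI)$, so Theorem \ref{thm:main} applies.
\end{proof}

The allowed matrices $\tilde\bQ$ are described by linear matrix inequalities, and always include small multiples of the identity. The power bound of Theorem \ref{thm:power} now refers to $\tilde\bD$, so it may be much weaker when $\bD$ is far from submodular.

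\section{Examples}
Our results apply whenever we observe $\mathbf Y\sim\mathcal N(\bbeta,\boldsymbol\Sigma)$, with $\bbeta\geq0$ and a known covariance whose inverse has nonpositive off-diagonal entries. It suffices to take $\bD=\boldsymbol\Sigma^{-1/2}$ and $\bb=\bD\mathbf Y$. These are exactly the nondegenerate Gaussian laws that are multivariate totally positive of order two \cite{KR83}. The column norm $\Vert\bd_j\Vert$ is then the reciprocal of the standard deviation of $\mathbf Y_j$ \emph{given the other coordinates}. This is the scale that also governs global detection in correlated noise \cite{HJ10}.

\subsection{Comparisons with a Shared Control}
Comparing $n$ treatments with one control gives $\boldsymbol\Sigma=(1-\rho)\bI+\rho\mathbf 1\mathbf 1^T$ for some $\rho\in(0,1)$. This is the leading example of power loss for knockoffs in \cite{LF21}. Here:
\begin{align*}
\bQ=\frac1{1-\rho}\Big(\bI-\frac{\rho}{1+(n-1)\rho}\mathbf 1\mathbf 1^T\Big),\qquad\sigma_{\min}(\bD_T)^2\geq\frac{1-k/n}{1-\rho},
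\end{align*}
where $k=|T|$. Use the penalty \eqref{eq:simple}, and let $1\leq k<n$ and $c>0$. By Theorem \ref{thm:power}, the expected fraction of missed effects is at most $1/c^2$ as soon as:
\begin{align*}
\min_{j\in T}\bbeta_j>\sqrt{\frac{1-\rho}{1-k/n}}\,(t_k+c).
\end{align*}
For sparse effects, the noise variance is thus effectively $1-\rho$, compared with the marginal variance $1$. A procedure designed for this model achieves the same reduction \cite{CDRV21}.

\subsection{Signals in Markov Noise}
Let $\boldsymbol\Sigma_{ij}=\rho^{|i-j|}$ with $\rho\in(0,1)$. Its inverse is tridiagonal with nonpositive off-diagonal entries, and $\bQ_{jj}=(1+\rho^2)/(1-\rho^2)$ away from the two endpoints. In the original units, the threshold of Theorem \ref{thm:boundary} at these coordinates is:
\begin{align*}
\sqrt{\frac{1-\rho^2}{1+\rho^2}}\,\sqrt{2\log(1/\kappa)}.
\end{align*}
Both this threshold and the FDR guarantee remain valid if $\rho$ tends to one at any rate.

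\subsection{A Null Variable That Is Almost Always Selected}\label{sec:star}
Our last example shows that the factor $n$ in Theorem \ref{thm:stopped} cannot be replaced by the number of null variables. Let $\bd_j=\be_j$ and $\bbeta_j=1/n$ for $j<n$, and let:
\begin{align*}
\bd_n=\frac1{\sqrt2}\Big(\be_n-\frac1{\sqrt{n-1}}\sum_{j<n}\be_j\Big),\qquad\bbeta_n=0.
\end{align*}
This design is submodular. Fix $\lambda\geq1$. If $n\notin S_\lambda$, then $S_\lambda=\{j<n:\bb_j>\sqrt\lambda\}$, and the inner product of the residual with $\bd_n$ is:
\begin{align*}
\frac1{\sqrt2}\Big(\bb_n-\frac1{\sqrt{n-1}}\sum_{j<n}\bb_j\mathbf 1\{\bb_j\leq\sqrt\lambda\}\Big).
\end{align*}
Optimality requires this quantity to be at most $\sqrt\lambda$. However, the mean of each summand tends to $-e^{-\lambda/2}/\sqrt{2\pi}$ and its variance is bounded, so the quantity tends to infinity in probability. The only null variable is therefore selected with probability tending to one as $n\to\infty$.

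\section{Conclusions}
In this work, we showed that submodularity has a statistical role in model selection in addition to its computational one. For Gaussian linear models with independent columns and nonnegative coefficients, it is exactly the condition under which \eqref{eq:P}, with the penalty \eqref{eq:simple}, controls the false discovery rate at every level. On submodular designs, the same estimator attains the optimal threshold for equal signals on a sparse random support.

We have not determined whether the constant $\sqrt{2\pi e}$ of Remark \ref{rem:constant} or the logarithmic factor of Theorem \ref{thm:structured} can be removed. Our proof also relies on the quadratic loss, and it does not cover other submodular likelihoods.

\begin{thebibliography}{ABDJ06}
\bibitem[ABDJ06]{ABDJ06} F. Abramovich, Y. Benjamini, D. Donoho, and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34, 2006.
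\bibitem[ACR24]{ACR24} K. Abraham, I. Castillo, and E. Roquain. Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.}, 52, 2024.
\bibitem[AG18]{AG18} A. Atamt\"urk and A. G\'omez. Strong formulations for quadratic optimization with M-matrices and indicator variables. \emph{Math. Program.}, 170, 2018.
\bibitem[Bac13]{Bac13} F. Bach. Learning with submodular functions: a convex optimization perspective. \emph{Found. Trends Mach. Learn.}, 6, 2013.
\bibitem[BBS+15]{BBS15} M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. Cand\`es. SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9, 2015.
\bibitem[BC15]{BC15} R. F. Barber and E. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43, 2015.
\bibitem[BF20]{BF20} M. Bogdan and F. Frommlet. Identifying important predictors in large data bases: multiple testing and model selection. arXiv:2011.12154, 2020.
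\bibitem[BG09]{BG09} Y. Benjamini and Y. Gavrilov. A simple forward selection procedure based on false discovery rate control. \emph{Ann. Appl. Stat.}, 3, 2009.
\bibitem[BH95]{BH95} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57, 1995.
\bibitem[BR08]{BR08} G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.}, 2, 2008.
\bibitem[BT21]{BT21} J. Bunton and P. Tabuada. Joint continuous and discrete model selection via submodularity. arXiv:2102.09029, 2021.
\bibitem[BY01]{BY01} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29, 2001.
\bibitem[CDRV21]{CDRV21} A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.}, 49, 2021.
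\bibitem[FL22]{FL22} W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.}, 50, 2022.
\bibitem[GZF20]{GZF20} Y. Guo, Z. Zhu, and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.
\bibitem[HJ10]{HJ10} P. Hall and J. Jin. Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.}, 38, 2010.
\bibitem[KB20]{KB20} M. Kos and M. Bogdan. On the asymptotic properties of SLOPE. \emph{Sankhya A}, 82, 2020.
\bibitem[KR83]{KR83} S. Karlin and Y. Rinott. M-matrices as covariance matrices of multinormal distributions. \emph{Linear Algebra Appl.}, 52/53, 1983.
\bibitem[LF21]{LF21} X. Li and W. Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388, 2021.
\bibitem[MH18]{MH18} F. R. Mikkelsen and N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 54, 2018.
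\bibitem[SBC17]{SBC17} W. Su, M. Bogdan, and E. Cand\`es. False discoveries occur early on the lasso path. \emph{Ann. Statist.}, 45, 2017.
\bibitem[STS04]{STS04} J. Storey, J. Taylor, and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B}, 66, 2004.
\bibitem[Su18]{Su18} W. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.
\bibitem[Tib15]{Tib15} R. J. Tibshirani. Degrees of freedom and model search. \emph{Statist. Sinica}, 25, 2015.
\bibitem[Top98]{Top98} D. Topkis. \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.
\bibitem[ZW21]{ZW21} Z. Zhu and S. Wu. On sure early selection of the best subset. arXiv:2107.06939, 2021.
\end{thebibliography}

\appendix
\section{The Lower Bound on Signal Strength}\label{apdx:lower}
In this appendix, we prove Theorem \ref{thm:boundary}(b). Fix $L>2$ and $\eta>0$. Let $S'=\tilde S$ if $|\tilde S|\leq Ln\kappa$, and $S'=\emptyset$ otherwise.

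Fix $j$ and condition on all coefficients except $\bbeta_j$. When $\bbeta_j=a$, the likelihood ratio of $\bbeta_j=a$ against $\bbeta_j=0$ is distributed as $\exp(aZ+a^2/2)$. Let $M=\eta/\kappa$, which eventually exceeds one. Splitting according to whether this ratio exceeds $M$ gives:
\begin{align*}
\Prob(j\in S'\cap T)\leq\kappa\,\Prob\Big(Z>\frac{\log M}{a}-\frac a2\Big)+\frac{\eta}{1-\kappa}\Prob(j\in S').
\end{align*}
By the inequality of arithmetic and geometric means:
\begin{align*}
\frac{\log M}{a}-\frac a2\geq\sqrt{2\log M}-a\to\infty.
\end{align*}
Summing over $j$ and using $|S'|\leq Ln\kappa$, we find $\E|S'\cap T|/(n\kappa)\leq\eta L+o(1)$.

It remains to handle large selections. If $|\tilde S|>Ln\kappa$ and $|T|\leq2n\kappa$, then at least a fraction $1-2/L$ of $\tilde S$ is null. Since $\FDR(\tilde S)\leq q$, it follows that:
\begin{align*}
\Prob(|\tilde S|>Ln\kappa)\leq\frac{q}{1-2/L}+o(1).
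\end{align*}
Finally, $|T|/(n\kappa)$ converges to one in mean, and so:
\begin{align*}
\limsup\frac{\E|\tilde S\cap T|}{n\kappa}\leq\eta L+\frac{q}{1-2/L}.
\end{align*}
Letting $\eta\to0$ and then $L\to\infty$ completes the proof. \qed

\end{document}
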